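\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}_d}
\newcommand{\K}{\mathcal{K}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\w}{\mathfrak{w}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Non-exponential limit laws for renormalized matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Emme and Hubert proved that $(I+\frac tnA_1)\cdots(I+\frac tnA_n)$ converges to $\exp(tA)$ when the means of the matrices $A_k$ converge to $A$ and the means of their norms are bounded. We allow the means of the norms to be $O(\alpha_n)$ and the error in the means to be $O(\eps_n)$. Under monotonicity assumptions on these two rates, we determine all the locally uniform limits of the products. Apart from a condition on the determinant, there are five regimes in dimension at least two, separated by the thresholds $\alpha_n\asymp\eps_n^{-1}$ and $\alpha_n\asymp\eps_n^{-2}$. Between the thresholds the limits obey a parity law. If no rate $\eps_n$ is imposed, arbitrarily slow growth of $\alpha_n$ lets every invertible entire matrix function equal to $I$ at the origin occur as a limit. We also find the exact threshold for almost sure convergence over ergodic systems, and all the limits of signed walks on two horocycles.
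\end{abstract}

\section{Introduction}

Limit theorems for products of random matrices usually describe the logarithm of the norm. When each of $n$ factors is at distance about $1/n$ from the identity, the product itself may converge. For a sequence $(A_k)_{k\geq1}$ in the space $\M$ of $d\times d$ complex matrices, with the operator norm, put
$$
\Pi_n(t)=\Big(I+\frac tnA_1\Big)\cdots\Big(I+\frac tnA_n\Big),\qquad t\in\C.
$$
Emme and Hubert \cite{EH} proved that $\Pi_n(t)\to\exp(tA)$ if $\frac1n\sum_{k\leq n}A_k\to A$ and $\frac1n\sum_{k\leq n}\|A_k\|$ is bounded. Their proof gives locally uniform convergence in $t$, which is the convergence used in this note. Concentration inequalities for independent factors followed \cite{HW,HNTW}, and Kifer \cite{Ki} treated iterated sums and integrals under the same two hypotheses. Anshelevich and Nguyen \cite{AN} allowed the means of the norms to grow logarithmically, for factors taken in a random order. In all these results the limit is the exponential. We ask how much the bound on the norms can be relaxed, and what replaces the exponential afterwards.

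By \emph{rates} we mean two positive sequences $(\eps,\alpha)$ such that $\eps_n$ is nonincreasing and tends to $0$, both $n\eps_n$ and $\alpha_n$ are nondecreasing, and $1\leq\alpha_n\leq n\eps_n$. We say that $(A_k)$ \emph{has mean $A$ with rates $(\eps,\alpha)$} if
\begin{equation}\label{e.class}
\frac1n\sum_{k=1}^nA_k=A+O(\eps_n)\qquad\text{and}\qquad\frac1n\sum_{k=1}^n\|A_k\|=O(\alpha_n).
\end{equation}
The first estimate gives $A_n=O(n\eps_n)$, so nothing is lost by assuming $\alpha_n\leq n\eps_n$. The answer depends only on the numbers
$$
\lambda_j=\liminf_{n\to\infty}\alpha_n\eps_n^{j-1}\in[0,\infty],\qquad j\geq2.
$$
Note that $\lambda_j<\infty$ implies $\lambda_{j+1}=0$. The model case is that of \emph{power rates} $\eps_n=n^{-b}$, $\alpha_n=n^{\rho b}$, where $b>0$, $\rho\geq0$ and $(1+\rho)b\leq1$.

Let $\mathcal E$ be the set of entire functions $F:\C\to GL_d(\C)$ with $F(0)=I$. For $F\in\mathcal E$ we write
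$$
tF(t)^{-1}F'(t)=\sum_{j\geq1}G_jt^j.
$$
Every entire series of this form comes from exactly one $F\in\mathcal E$. The exponentials are the functions with $G_j=0$ for all $j\geq2$.

\begin{theorem}\label{t.main}
Let $(\eps,\alpha)$ be rates and let $A\in\M$. Define a set $J$ of integers by the following table.
$$
\begin{array}{l|l|l}
\text{rates}&\text{power rates}&J\\ \hline
\lambda_2=0&\rho<1&\emptyset\\
0<\lambda_2<\infty&\rho=1&\{2\}\\
\lambda_2=\infty,\ \lambda_3=0&1<\rho<2&\{2,4,6,\dots\}\\
0<\lambda_3<\infty&\rho=2&\{3\}\cup\{2,4,6,\dots\}\\
\lambda_3=\infty&\rho>2&\{2,3,4,5,\dots\}
\end{array}
$$
A function $F$ is the locally uniform limit of $\Pi_n$, for some sequence having mean $A$ with rates $(\eps,\alpha)$, if and only if $F\in\mathcal E$, $G_1=A$ and, for every $j\geq2$,
$$
G_j=0\quad\text{if }j\notin J,\qquad\qquad\tr G_j=0\quad\text{if }\lambda_j=0.
$$
\end{theorem}

In the middle regime the constraint given by $J$ is that $F^{-1}F'-A$ be odd. A term of higher degree can thus be easier to produce than one of lower degree. For instance, take power rates and a matrix $U\neq0$ with $U^2=0$. Then
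$$
I+t^2U,\qquad I+t^3U,\qquad I+t^4U,\qquad I+t^5U
$$
are limits exactly when $\rho\geq1$, $\rho\geq2$, $\rho>1$ and $\rho>2$, respectively.

The theorem of \cite{EH} assumes no rate for the means. In that setting, any growth of the means of the norms makes every element of $\mathcal E$ a limit.

\begin{cor}\label{c.universal}
Let $\omega_n\geq1$ be nondecreasing and unbounded. Every $F\in\mathcal E$ is the locally uniform limit of $\Pi_n$ for a sequence with $\frac1n\sum_{k\leq n}A_k\to F'(0)$ and $\frac1n\sum_{k\leq n}\|A_k\|=O(\omega_n)$.
\end{cor}

\begin{proof}
Take $\alpha_n=\min(\omega_n,\sqrt n)$ and $\eps_n=\frac1n\sum_{k\leq n}(1+\log\alpha_k)^{-1}$. Then $\eps_n\geq(1+\log\alpha_n)^{-1}$, so these are rates and every $\lambda_j$ is infinite.
\end{proof}

\begin{remark}
The table can be guessed as follows. The centred partial sums of the $A_k/n$ form a path of length $\alpha_n$ in a ball of radius $\eps_n$. A loop of size $\eps_n$ can contribute a factor close to $I+\eps_n^jt^jB$. A visible effect of degree $j$ then takes $\eps_n^{-j}$ loops, of total length $\eps_n^{1-j}$, and $\lambda_j$ compares the available length with this cost. If $\lambda_j=\infty$, effects of degree $j$ are in unlimited supply, so one can make loops out of them in turn. Degree $2$ generates the even degrees, and degrees $2$ and $3$ together generate all the higher ones. Commutators have no trace, so the trace has to be produced directly.
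\end{remark}

The simplest non-exponential limit is scalar. For $A_k=(-1)^k\sqrt k$ we have $A=0$, $b=\frac12$ and $\rho=1$, and taking logarithms gives $\Pi_n(t)\to e^{-t^2/4}$.

The closest earlier work concerns differential equations. The fact that $\alpha_n\eps_n\to0$ forces convergence to $\exp(tA)$ (Lemma \ref{l.opial} below) is a discrete form of a theorem of Opial \cite{Op}. The production of iterated Lie brackets by fast oscillations, and its use for following a given path, are classical: see Haynes and Hermes \cite{HH}, Kurzweil and Jarn\'ik \cite{KJ}, Sussmann and Liu \cite{SL}, and Friz and Oberhauser \cite{FO} for rough paths. Counting the necessary loops is familiar from motion planning \cite{JP}. We borrow these devices in Lemmas \ref{l.words} and \ref{l.brackets}. To our knowledge, the exact description of the limits for given rates is new, and so is the parity obstruction.

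Section \ref{s.proof} proves Theorem \ref{t.main} in a form which allows restrictions on the matrices $A_k$. Section \ref{s.dyn} treats ergodic systems and walks on horocycles.

\section{Proof of Theorem \ref{t.main}}\label{s.proof}

Call a nonempty set $\K\subset\M$ an \emph{alphabet} if either $\C\K=\K$, or $\R\K=\K$ and $B^2=0$ for all $B\in\K$. All Lie algebras below are real. The monomials $t^jB^j$, with $B\in\K$ and $j\geq1$, generate a graded Lie algebra
$$
\bigoplus_{j\geq1}t^jV_j\subset\M[t],
$$
in which $V_1$ is the real span of $\K$. Given rates $(\eps,\alpha)$, put
$$
E=\bigoplus_{j\geq2,\ \lambda_j=\infty}t^jV_j,\qquad
\h=\text{the Lie algebra generated by }E,\qquad
\w=\h+\sum_{j\geq2,\ \lambda_j>0}t^jV_j.
$$
These three spaces are graded. Let $q$ be the least $j\geq2$ with $\lambda_j<\infty$, if there is one. Then $\w=\h+t^qV_q$ if $q$ exists and $\lambda_q>0$, and $\w=\h$ otherwise.

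\begin{theorem}\label{t.alphabet}
Let $\K$ be an alphabet, $(\eps,\alpha)$ rates and $A\in V_1$. A function $F$ is the locally uniform limit of $\Pi_n$, for some sequence in $\K$ having mean $A$ with rates $(\eps,\alpha)$, if and only if $F\in\mathcal E$, $G_1=A$ and $t^jG_j\in\w$ for all $j\geq2$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t.main}]
Take $\K=\M$. Every multiple of an idempotent is a $j$-th power, and idempotents span $\M$, so $V_j=\M$ for all $j$. Recall that $[\M,\M]=[\mathfrak{sl}_d,\mathfrak{sl}_d]=\mathfrak{sl}_d$. If $\lambda_2<\infty$, then $\h=0$. If $\lambda_2=\infty$ and $\lambda_3<\infty$, then
$$
\h=t^2\M\oplus t^4\mathfrak{sl}_d\oplus t^6\mathfrak{sl}_d\oplus\cdots.
$$
If $\lambda_3=\infty$, then $\h=E+\sum_{j\geq2}t^j\mathfrak{sl}_d$, because every $j\geq2$ is a sum of twos and threes. Adding $t^q\M$ when $\lambda_q>0$ gives the stated conditions.
\end{proof}

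\begin{proof}[Proof of Theorem \ref{t.alphabet}]
\emph{Necessity.} Let $(A_k)$ be a sequence in $\K$ satisfying \eqref{e.class}. For $1\leq k\leq n$ put
$$
a_k=\frac{A_k}n,\qquad\nu_k=\|a_k\|+\frac1n,\qquad Z_k=\frac1n\sum_{i=1}^k(A_i-A),\qquad M_k=e^{tZ_{k-1}}(I+ta_k)e^{-tZ_k},
$$
with $Z_0=0$. Since $1\leq k\eps_k\leq n\eps_n$, we have
\begin{equation}\label{e.sizes}
\max_k\|Z_k\|=O(\eps_n),\qquad\max_k\nu_k=O(\eps_n),\qquad\sum_k\nu_k=O(\alpha_n).
\end{equation}
The partial products of the $M_k$ are
\begin{equation}\label{e.Q}
Q_k=M_1\cdots M_k=\Pi_k(kt/n)\,e^{-tZ_k}.
\end{equation}
This change of variables removes the oscillation in degree one, as the next lemma shows. We prove it after the theorem.

\begin{lemma}\label{l.gauge}
As a formal series in $t$,
$$
\log M_k=\frac tnA+\sum_{j\geq2}t^jm_{k,j},\qquad\text{with}\quad m_{k,j}\in V_j,\quad\|m_{k,j}\|\leq C_j\,\eps_n^{j-1}\nu_k,
$$
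where $C_j$ does not depend on $k$ or $n$. Moreover $M_k=I+\frac tnA+O(\eps_n\nu_k)$, uniformly for bounded $t$.
\end{lemma}

Suppose that $\Pi_n\to F$ locally uniformly. Then $F$ is entire, $F(0)=I$ and $F'(0)=A$. By \eqref{e.sizes}, $\det\Pi_n$ has no zero in a given disc when $n$ is large. Hurwitz's theorem gives $F\in\mathcal E$.

Fix $D\geq2$, and let $\ell$ be a real linear form on $t^D\M$ which vanishes on $\w\cap t^D\M$. We must show that $\ell(t^DG_D)=0$. We work in the finite-dimensional algebra $\M[t]/(t^{D+1})$, keeping the same names for the images of all objects. Let $\mathfrak n$ be the ideal generated by $t$, and extend $\ell$ to $\mathfrak n$ by zero in the other degrees. As $\w$ is graded, $\ell$ vanishes on $\w$.

Write $\log M_k=h_k+r_k$, where $h_k\in\h$ is the sum of the terms $t^jm_{k,j}$ with $\lambda_j=\infty$. Thus $r_k$ consists of $tA/n$ and the terms of degree at least $q$. If $q$ exists, restrict $n$ to a subsequence along which $\alpha_n\eps_n^{q-1}\to\lambda_q$. Lemma \ref{l.gauge} and \eqref{e.sizes} give a constant $K$ such that
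\begin{equation}\label{e.r}
\max_k(\|h_k\|+\|r_k\|)\to0,\qquad\sum_k\|r_k\|\leq K,\qquad\sum_k|\ell(r_k)|\to0.
\end{equation}
For the last assertion, note that $\ell(r_k)=\ell(t^Dm_{k,D})$. This is zero if $\lambda_D>0$. If $\lambda_D=0$, then $D\geq q$ and $\alpha_n\eps_n^{D-1}\to0$ along our subsequence.

The sum of the $\|h_k\|$ may be unbounded, so we pass to a quotient which does not see them. The exponential is a diffeomorphism from $\mathfrak n$ onto the nilpotent group $\mathcal N=I+\mathfrak n$, and $\mathcal H=\exp\h$ is a closed subgroup. The manifold $\mathcal N/\mathcal H$ has tangent space $\mathfrak n/\h$ at its base point. Pulling back a function from it, we obtain a smooth $\phi:\mathcal N\to\R$ with
$$
\phi(I)=0,\qquad d\phi_I=\ell,\qquad\phi(ge^h)=\phi(g)\quad(g\in\mathcal N,\ h\in\h).
$$
The smooth function $\phi(ge^{h+r})-\phi(g)$ of $(g,h,r)\in\mathcal N\times\h\times\mathfrak n$ vanishes for $r=0$, and its differential in $r$ at $(I,0,0)$ is $\ell$. Hence, on bounded sets,
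\begin{equation}\label{e.taylor}
|\phi(ge^{h+r})-\phi(g)-\ell(r)|\leq C\,(\|g-I\|+\|h\|+\|r\|)\,\|r\|.
\end{equation}

Let $\gamma(s)=F(st)$, a smooth path in $\mathcal N$. By \eqref{e.Q}, $Q_k-\gamma(k/n)\to0$ uniformly for $n/3\leq k\leq n$. Divide $(\frac12,1]$ into equal intervals of length $\delta$. By \eqref{e.r}, one of them, say $(s,s+\delta]$, satisfies
$$
\sum_{sn<k\leq(s+\delta)n}\|r_k\|\leq2K\delta
$$
for infinitely many $n$ of our subsequence. For each $k$ in this range, apply \eqref{e.taylor} with $h=h_k$, $r=r_k$ and $g=Q_{\lfloor sn\rfloor}^{-1}Q_{k-1}=I+O(\delta)+o(1)$. The values of $\phi$ telescope when we sum over $k$. Letting $n\to\infty$ and using \eqref{e.r}, we get
$$
\phi\big(\gamma(s)^{-1}\gamma(s+\delta)\big)=O(\delta^2),
$$
with a constant independent of $s$ and $\delta$. On the other hand $\gamma(s)^{-1}\gamma'(s)=\sum_js^{j-1}t^jG_j$, so the left side equals $\delta s^{D-1}\ell(t^DG_D)+O(\delta^2)$. Since $s\geq\frac12$ and $\delta$ can be arbitrarily small, $\ell(t^DG_D)=0$.

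\medskip
\emph{Sufficiency.} Let $F$ satisfy the conditions of the theorem. We construct the sequence one dyadic block at a time, using the following lemma, also proved below.

\begin{lemma}\label{l.block}
There is a constant $C$ with the following property. For all $R\geq1$ and $\delta>0$, and all $N$ large enough in terms of $R$ and $\delta$, there are $a_1,\dots,a_N\in\K$ such that
\begin{equation}\label{e.block}
\sum_{i=1}^Na_i=A,\qquad\max_{k\leq N}\Big\|\sum_{i=1}^ka_i-\frac kNA\Big\|\leq C\eps_N,\qquad\sum_{i=1}^N\|a_i\|\leq C\alpha_N,
\end{equation}
and such that the functions
$$
\Delta_{N,k}(t)=F(t)\,(I+ta_1)\cdots(I+ta_k)\,F\big((1+k/N)t\big)^{-1}
$$
satisfy $\|\Delta_{N,k}(t)-I\|\leq\delta$ for $|t|\leq R$ and $1\leq k\leq N$.
\end{lemma}

Choose $R_p\to\infty$ and $\delta_p\to0$ so slowly that the lemma applies to $(R_p,\delta_p)$ and $N=2^p$ for all $p$ from some $p_0$ on. For each such $N$, put $A_{N+k}=Na_k$ for $1\leq k\leq N$. Put $A_k=0$ for $k\leq2^{p_0}$. If $N=2^p<n\leq2N$, then \eqref{e.block} and the monotonicity of the rates give
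$$
\Big\|\sum_{k\leq n}A_k-nA\Big\|\leq2^{p_0}\|A\|+CN\eps_N=O(n\eps_n),\qquad\sum_{k\leq n}\|A_k\|\leq C\sum_{i\leq p}2^i\alpha_{2^i}\leq2Cn\alpha_n.
$$
This proves \eqref{e.class}. With $z=t/n$, we have the telescoping identity
$$
\Pi_n(t)F(t)^{-1}=F(2^{p_0}z)^{-1}\Big(\prod_{i=p_0}^{p-1}\Delta_{2^i,2^i}(2^iz)\Big)\Delta_{N,n-N}(Nz).
$$
Let $|t|\leq T$. For large $n$ we have $|2^iz|\leq2^{i-p}T\leq R_i$ for all $p_0\leq i\leq p$, because only finitely many $R_i$ are smaller than $T$. Each $\Delta$ equals $I$ at $0$. By the Schwarz lemma, the factor from the $i$-th block is therefore within $\delta_i2^{i-p}T$ of $I$. Since $\sum_{i\leq p}\delta_i2^{i-p}\to0$ and $F(2^{p_0}z)\to I$, we conclude that $\Pi_n\to F$ uniformly for $|t|\leq T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.gauge}]
We have $Z_k\in V_1$, and the coefficient of $t^j$ in $\log(I+ta_k)$ lies in $V_j$. The Baker--Campbell--Hausdorff formula gives $m_{k,j}\in V_j$. Next,
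$$
M_k=\Psi(tZ_{k-1},ta_k,tA/n),\qquad\text{where}\quad\Psi(Z,a,c)=e^Z(I+a)e^{-Z-a+c}.
$$
The linear part of $\Psi$ at the origin is $c$, and $\Psi(Z,0,0)=I$. So the homogeneous part of degree $j$ of $\log\Psi$ is a polynomial which vanishes when $a=c=0$. It is thus bounded by a constant times $(\|Z\|+\|a\|+\|c\|)^{j-1}(\|a\|+\|c\|)$. Likewise $\Psi-I-c$ vanishes when $a=c=0$ and has zero differential at the origin, so on bounded sets it obeys the same bound with $j=2$. Now use \eqref{e.sizes}.
\end{proof}

For Lemma \ref{l.block} we need three facts of a standard kind. If $f$ is a piecewise continuous function from $[0,1]$ to a unital Banach algebra, let $Y_f$ denote the solution of $Y'=Yf$, $Y(0)=I$.

\begin{lemma}\label{l.euler}
If $\sum_{i=1}^r\|W_{r,i}-I-\frac1rf(\frac ir)\|\to0$ as $r\to\infty$, then $\max_{i\leq r}\|W_{r,1}\cdots W_{r,i}-Y_f(\frac ir)\|\to0$.
\end{lemma}

\begin{proof}
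The elements $W'_{r,i}=Y_f(\frac{i-1}r)^{-1}Y_f(\frac ir)$ satisfy the same hypothesis, so $\sum_i\|W_{r,i}-W'_{r,i}\|\to0$. Both $\sum_i\|W_{r,i}-I\|$ and $\sum_i\|W'_{r,i}-I\|$ are bounded. The claim follows by replacing the factors one at a time.
\end{proof}

A \emph{word} is a finite sequence $w=(B_1,\dots,B_l)$ of elements of $\K$, called its letters. We put $w(z)=(I+zB_1)\cdots(I+zB_l)$, and for real $c$ we write $c\cdot w=(cB_1,\dots,cB_l)$. We shall use the fact that power series $u=I+z^iP+O(z^{i+1})$ and $v=I+z^jP'+O(z^{j+1})$ satisfy
\begin{equation}\label{e.comm}
uvu^{-1}v^{-1}=I+(uv-vu)u^{-1}v^{-1}=I+z^{i+j}[P,P']+O(z^{i+j+1}).
\end{equation}

\begin{lemma}\label{l.words}
For every $j\geq1$ and $P\in V_j$ there is a word $w$ with $w(z)=I+z^jP+O(z^{j+1})$.
\end{lemma}

\begin{proof}
Let $V'_j$ be the set of $P$ for which such a word exists. By concatenation and scaling, it is stable under sums and positive multiples. Every word has an inverse word modulo any prescribed power $z^p$. Indeed, for the two kinds of alphabets we have, respectively,
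$$
\prod_{\zeta^p=1}(I+\zeta zB)=I-(-zB)^p\qquad\text{and}\qquad(I+zB)(I-zB)=I.
$$
So $V'_j$ is a real vector space, and $[V'_i,V'_j]\subset V'_{i+j}$ by \eqref{e.comm}. Finally $B^j\in V'_j$ for $B\in\K$: this follows from the first identity for the first kind of alphabet, and is trivial for the second. Hence $V_j\subset V'_j$.
\end{proof}

\begin{lemma}\label{l.brackets}
Let $E$ be a real subspace of a unital Banach algebra $\mathcal B$, and let $\h$ be the Lie algebra it generates. Let $f:[0,1]\to\mathcal B$ and $v:[0,1]\to\overline\h$ be continuous. Then $Y_{f+v}$ is a uniform limit of paths $Y_{f+u}$, where $u$ is a step function with values in $E$.
\end{lemma}

\begin{proof}
By Gronwall's inequality we may replace $v$ by a step function with values in $\h$. Each of its finitely many values $\xi$ is a finite sum of iterated brackets $\xi_l$ of elements of $E$, of lengths $p_l$. By \eqref{e.comm} there is a finite product $c_l(\sigma)$ of factors $\exp(\sigma e)$, $e\in E$, with $c_l(\sigma)=I+\sigma^{p_l}\xi_l+O(\sigma^{p_l+1})$. Therefore
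$$
\prod_lc_l(r^{-1/p_l})=I+\xi/r+o(1/r)\qquad(r\to\infty).
$$
Take $\xi=v(i/r)$. The left side is a product of a fixed number of exponentials of small elements of $E$. So it is the final value of the solution of $S'=Su$ on $[\frac{i-1}r,\frac ir]$ starting from $I$, for an $E$-valued step function $u$ with $\int\|u\|=o(1)$ on that interval. There, the solution of $Y'=Y(f+u)$ starting from $I$ is $\tilde SS$, where $\tilde S'=\tilde S\,SfS^{-1}$ and $\tilde S$ starts from $I$. It equals $I+o(1)$ throughout, and ends at $I+\frac1r(f+v)(\frac ir)+o(\frac1r)$, uniformly in $i$. Join these functions $u$ and apply Lemma \ref{l.euler}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.block}]
If $q$ does not exist or $\lambda_q=0$, all the terms and words involving $q$ are to be omitted in this proof. The same goes for those involving $u$ or $m$ if $E=0$.

We work in the Banach algebra of continuous $\M$-valued functions on $\{|t|\leq R\}$. The path $s\mapsto F(t)^{-1}F((1+s)t)$ is $Y_{f+v}$, where
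$$
f(s)=tA+(1+s)^{q-1}t^qG_q,\qquad v(s)=\sum_{j\geq1}(1+s)^{j-1}t^jG_j-f(s).
$$
By hypothesis $G_q\in V_q$, and $v$ takes its values in $\overline\h$. The functions $F$ and $F^{-1}$ are bounded for $|t|\leq2R$. So Lemma \ref{l.brackets} provides a step function
$$
u(s)=\sum_{j=2}^mt^ju_j(s),\qquad u_j(s)\in V_j,\qquad\lambda_m=\infty,
$$
such that
\begin{equation}\label{e.half}
\|F(t)\,Y_{f+u}(s)\,F((1+s)t)^{-1}-I\|\leq\delta/2\qquad(|t|\leq R,\ 0\leq s\leq1).
\end{equation}

Take words $w_1$ and $w_q$ from Lemma \ref{l.words} for $A\in V_1$ and $G_q\in V_q$. They do not depend on $R$ or $\delta$. Take also finitely many words $w_{j,s}$ for the values $u_j(s)\in V_j$. Choose $\kappa>0$ so small that the norms of the letters of each $\kappa\cdot w_{j,s}$ add up to at most $1$. For integers $1\leq i\leq r$ and $s=i/r$, let $\Omega_i$ be the concatenation of
\begin{itemize}
\item one copy of $\frac1r\cdot w_1$,
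\item $\lfloor(1+s)^{q-1}r^{q-1}\rfloor$ copies of $\frac1r\cdot w_q$,
\item $\lfloor\kappa^{-j}r^{j-1}\rfloor$ copies of $\frac\kappa r\cdot w_{j,s}$, for each $j=2,\dots,m$.
\end{itemize}
As $r\to\infty$, uniformly in $i$ and in $|t|\leq R$,
\begin{equation}\label{e.cell}
\Omega_i(t)=I+\tfrac1r(f+u)(\tfrac ir)+O(r^{-2}),\qquad w(t)=I+O(r^{-1})\ \text{ for every prefix $w$ of }\Omega_i.
\end{equation}
Indeed, the distances to $I$ of the products over the individual copies add up to $O(1/r)$, and a prefix contains at most one incomplete copy.

The letters of $w_q$ and of $w_{j,s}$ add up to zero, so those of $\Omega_i$ add up to $A/r$. For the same reason, there is a constant $C_0$ \emph{independent of $R$ and $\delta$} such that each letter of $\Omega_i$, and the sum of the letters of each prefix, has norm at most $C_0/r$. Enlarging $C_0$, the number of letters of $\Omega_i$ is at most
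$$
C_0(1+r^{q-1})+C_1r^{m-1},
$$
where only $C_1$ and $m$ depend on $R$ and $\delta$. Now $\eps_N^{1-q}\leq2\alpha_N/\lambda_q$ for large $N$, and $\eps_N^{1-m}=o(\alpha_N)$. So if $r\leq1/\eps_N$ and $N$ is large, $\Omega_i$ has at most $C_2\alpha_N$ letters, with $C_2\geq1$ independent of $R$ and $\delta$.

Take $r=\lfloor1/(C_2\eps_N)\rfloor$, which tends to infinity with $N$. Then $N/r\geq C_2N\eps_N\geq C_2\alpha_N$. We can therefore write $\Omega_i$, followed by zeros, in the positions $(i-1)N/r<k\leq iN/r$. This defines $a_1,\dots,a_N$. Their sum is $A$, the maximum in \eqref{e.block} is at most $(C_0+\|A\|)/r$, and $\sum\|a_k\|\leq C_0C_2\alpha_N$. This proves \eqref{e.block}. Finally, \eqref{e.cell} and Lemma \ref{l.euler} give
$$
\max_{k\leq N}\|(I+ta_1)\cdots(I+ta_k)-Y_{f+u}(k/N)\|\to0.
$$
Together with \eqref{e.half}, this gives the bound on $\Delta_{N,k}$ for large $N$.
\end{proof}

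\section{Applications to dynamics}\label{s.dyn}

Let $T$ be an ergodic measure-preserving map of a probability space $(X,\mu)$, and let $A:X\to\M$ be measurable. Write $\Pi_n(t,x)$ for the product associated with $A_k=A(T^{k-1}x)$. When $A$ is integrable, $\Pi_n(t,x)\to\exp(t\int A\,d\mu)$ almost everywhere \cite{EH}. Birkhoff means can also converge without integrability. We say that $A$ has mean $\bar A$ with rates $(\eps,\alpha)$ if the sequence $(A_k)$ does for almost every $x$; the constants in \eqref{e.class} may depend on $x$.

In this setting the critical case $\alpha_n\eps_n\asymp1$ gives the exponential, in contrast with Theorem \ref{t.main}.

\begin{theorem}\label{t.dyn}
Let $(\eps,\alpha)$ be rates.
\begin{enumerate}
\item Suppose that $\alpha_n\eps_n$ is bounded. If $A$ has mean $\bar A$ with these rates, then $\Pi_n(t,x)\to\exp(t\bar A)$ locally uniformly in $t$, for almost every $x$.
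\item Suppose that $\alpha_n\eps_n$ is unbounded, that $(X,\mu)$ is standard and non-atomic, and that $T$ is invertible. Then some $A:X\to\R$ has mean $0$ with these rates and satisfies, for almost every $x$,
$$
\liminf_{n\to\infty}|\Pi_n(t,x)|=0\qquad\text{for all real }t\neq0.
$$
\end{enumerate}
\end{theorem}

The first assertion is the combination of the next two lemmas, the second being applied to $f=\|A\|$ and $\beta_n=1/\eps_n$. The first lemma is the discrete form of Opial's theorem mentioned above. The second is in the spirit of Aaronson's results on non-integrable functions \cite{Aa}. We write $S_nf=\sum_{k<n}f\circ T^k$.

\begin{lemma}\label{l.opial}
If a sequence satisfies \eqref{e.class} and $\frac{\eps_n}n\sum_{k\leq n}\|A_k\|\to0$, then $\Pi_n(t)\to\exp(tA)$ locally uniformly.
\end{lemma}

\begin{proof}
We have $\sum_k\eps_n\nu_k\to0$. Lemmas \ref{l.gauge} and \ref{l.euler} give $Q_n\to\exp(tA)$, and $\Pi_n=Q_ne^{tZ_n}$ with $Z_n\to0$.
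\end{proof}

\begin{lemma}
Let $f\geq0$ be measurable, and let $\beta_n>0$ be nondecreasing and unbounded. If $S_nf=O(n\beta_n)$ almost everywhere, then $S_nf=o(n\beta_n)$ almost everywhere.
\end{lemma}

\begin{proof}
Choose $K$ such that $\Gamma=\{x:S_nf(x)\leq Kn\beta_n\text{ for all }n\}$ has positive measure. Let $B_p$ be the set of $x$ such that $Tx,\dots,T^px\notin\Gamma$. By ergodicity $\mu(B_p)\to0$, and almost every orbit has a first visit to $\Gamma$, at a time $n_0$. Cut $[n_0,n)$ into intervals, each of which begins with a visit to $\Gamma$ and contains no other visit. An interval of length $l$ contributes at most $Kl\beta_l$ to $S_nf(x)$. If $l>2p$, at least half of its elements $k$ satisfy $T^kx\in B_p$. Hence
$$
S_nf(x)\leq S_{n_0}f(x)+Kn\beta_{2p}+2K\beta_n\,S_n\mathbf 1_{B_p}(x).
$$
Birkhoff's theorem gives $\limsup S_nf(x)/(n\beta_n)\leq2K\mu(B_p)$ for every $p$.
\end{proof}

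\begin{proof}[Proof of the second assertion of Theorem \ref{t.dyn}]
For $p\geq2$ put $\theta_p=2^{-p}$. Given an integer $n_p$, put
$$
H_p=n_p/\theta_p,\qquad h_p=\theta_pn_p\eps_{n_p},\qquad L_p=\lfloor\alpha_{n_p}/\eps_{n_p}\rfloor\leq n_p.
$$
Since $\alpha_n\eps_n$ is unbounded and $n\eps_n\geq\alpha_n\to\infty$, we can choose the $n_p$ successively, each as large as we wish, so that
$$
n_p\geq H_{p-1}\ \ (p>2),\qquad h_p\geq2\sum_{i<p}h_i,\qquad\eps_{n_p}\leq1,\qquad\theta_p^4\alpha_{n_p}\eps_{n_p}\geq p.
$$
Take a Rokhlin tower of height $H_p$ and measure at least $1-\theta_p$. Let $f_p$ take the values $h_p,-h_p,h_p,\dots,-h_p$ on its top $2L_p$ levels, and vanish elsewhere. Each level is visited at most once in $H_p$ consecutive steps. For $n\geq n_p$ we thus have
\begin{equation}\label{e.tower}
|S_nf_p|\leq h_p\leq\theta_pn\eps_n,\qquad S_n|f_p|\leq2L_ph_p\lceil n/H_p\rceil\leq4\theta_pn\alpha_n.
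\end{equation}

The union $\Gamma_p$ of the lowest $H_p-3n_p$ levels has measure at least $1-4\theta_p$. By the Borel--Cantelli lemma, almost every $x$ lies in $\Gamma_p$ for all large $p$, and then $f_p(T^kx)=0$ for $0\leq k<n_p$. So $A=\sum_pf_p$ is a finite sum almost everywhere. For large $n$, only the $p$ with $n_p\leq n$ contribute to the first $n$ terms of the orbit. Summing \eqref{e.tower} shows that $A$ has mean $0$ with rates $(\eps,\alpha)$.

Now take $n=H_p$ with $p$ large. The first $n$ points of the orbit meet all the top $2L_p$ levels of the $p$-th tower, and every $f_i$ with $i>p$ vanishes at these points. Hence $|A_k|\geq h_p/2$ for at least $2L_p$ indices $k\leq n$, and
$$
\frac1{n^2}\sum_{k\leq n}A_k^2\geq\frac{L_ph_p^2}{2H_p^2}\geq\frac{\theta_p^4\alpha_{n_p}\eps_{n_p}}4\geq\frac p4.
$$
Both $\frac1n\sum_{k\leq n}A_k$ and $\max_{k\leq n}|A_k|/n$ tend to $0$. As $0<1+y\leq e^{y-y^2/4}$ for $|y|\leq\frac12$, we get $\Pi_{H_p}(t,x)\to0$ for every real $t\neq0$.
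\end{proof}

\begin{remark}
The same construction shows that integrability cannot be replaced by a weaker moment condition, even when the Birkhoff means converge. Let $\Phi\geq0$ be nondecreasing on $[0,\infty)$, with $\Phi(y)=o(y)$ at infinity. Put $\psi_n=\sup_{y\geq\sqrt n}\Phi(y)/y$. Use the rates in the proof of Corollary \ref{c.universal}, with $\omega_n=1+(\psi_n+1/n)^{-1}$, and take $n_p$ so large that $h_p\geq\sqrt{n_p}$. We have $|A|\leq2h_p$ wherever $f_p$ is the last nonzero term, so
$$
\int\Phi(|A|)\,d\mu\leq\Phi(0)+\sum_p\Phi(2h_p)\frac{2L_p}{H_p}\leq\Phi(0)+4\sum_p\theta_p^2\alpha_{n_p}\psi_{n_p}<\infty.
$$
\end{remark}

We end with the walks on two horocycles considered in \cite{EH}, now with steps of either sign and of any length. Put
$$
U=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad U'=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad H=[U,U']=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
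$$
The regimes are not those of Theorem \ref{t.main}: here degree four is the last to appear.

\begin{cor}
Let $(\eps,\alpha)$ be rates and $A\in\R U+\R U'$. The locally uniform limits of $\Pi_n$, for sequences in $\R U\cup\R U'$ having mean $A$ with these rates, are exactly the $F\in\mathcal E$ such that $G_1=A$,
$$
G_j\in\R U+\R U'\ \text{ for odd }j,\qquad G_j\in\R H\ \text{ for even }j,
$$
and $G_j=0$ for every $j\geq2$ outside the set $J'$ given below.
$$
\begin{array}{l|l|l}
\text{rates}&\text{power rates}&J'\\ \hline
\lambda_2=0&\rho<1&\emptyset\\
\lambda_2>0,\ \lambda_3=0&1\leq\rho<2&\{2\}\\
0<\lambda_3<\infty&\rho=2&\{2,3\}\\
\lambda_3=\infty,\ \lambda_4=0&2<\rho<3&\{j\geq2:j\neq4\}\\
\lambda_4>0&\rho\geq3&\{j\geq2\}
\end{array}
$$
\end{cor}

\begin{proof}
Apply Theorem \ref{t.alphabet} to $\K=\R U\cup\R U'$. Since $[H,U]=2U$ and $[H,U']=-2U'$, we have $V_j=\R U+\R U'$ for odd $j$ and $V_j=\R H$ for even $j$. Moreover $[V_i,V_j]$ spans $V_{i+j}$, unless $i$ and $j$ are both even, in which case it is zero. So $t^2V_2$ is already a Lie algebra. Degrees $2$ and $3$ generate all the odd degrees from $3$ on, then all the even degrees from $6$ on, but not degree $4$. The table follows from the definition of $\w$.
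\end{proof}

\begin{remark}
Let $A=\frac12(U+U')$, and let $SL_2(\R)$ act on the upper half-plane. For $\rho<1$ the endpoint $\Pi_n(t)\cdot i$ of the walk converges to the point $\exp(tA)\cdot i$ of a geodesic, as in \cite{EH}. For $1\leq\rho<2$ the possible limits are the solutions of $F'=F(A+ctH)$, $F(0)=I$, with $c\in\R$. The matrix $A+ctH$ is symmetric for real $t$. The curve $F(t)\cdot i$ is therefore the one obtained by rolling the hyperbolic plane along the Euclidean curve $tA+\frac c2t^2H$, which is a parabola when $c\neq0$.
\end{remark}

\end{document}
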